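# Sharp Block-Length Limits for Quantum Change-Point Detection When the Measurement Depends Only on the Pre-Change State

Claude

*Autonomous unpublished manuscript*

**Abstract.** The QUSUM change-point detector measures quantum states in blocks of $n$. John, Gagatsos, and Bash extended it to infinite dimensions through a version of Hayashi's theorem, in which the block measurement depends only on the pre-change state $\rho$. We determine how well such a measurement can perform. Let $\rho$ be faithful and infinite-dimensional, and fix $c>0$. Let $\epsilon_n$ be the fraction of the relative entropy that the best such measurement loses, in the worst case over post-change states with $c\le D(\sigma\|\rho)<\infty$. We find $\epsilon_n$ up to factors depending only on $\rho$ and $c$. For faithful $m$-mode Gaussian $\rho$, it has order $n^{-1/(2m+1)}$. In general its limit is exactly $\inf\{\alpha>0:\operatorname{Tr}\rho^\alpha<\infty\}$, which can be positive. In finite dimension $d$, we show that the quoted bound $(d-1)\log(n+1)$ on the loss per block fails for some $d$ and $n$, whatever the measurement. We replace it by $\binom d2+(d-1)\log(2+18n/d)$ and show that a term of order $d^2$ is necessary.

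## I. Introduction

A quickest change-point detector must react promptly to a change in its data while rarely raising a false alarm. For classical data, Page's CUSUM rule [1] solves this problem, and Lorden [2] showed that its delay is governed by the Kullback–Leibler divergence.

Fanizza, Hirche, and Calsamiglia [3] treated a stream of finite-dimensional quantum states that switches from $\rho$ to $\sigma$. Their QUSUM algorithm measures blocks of $n$ states and feeds the outcomes to CUSUM. With mean false-alarm time $\bar T_{\rm FA}$, its delay is at most
$$\frac{\log \bar T_{\rm FA}}{(1-\epsilon)D(\sigma\|\rho)}\tag{1}$$
to leading order, where $\epsilon\to0$ as $n\to\infty$. By a theorem of Hayashi [4], the measurement can be chosen from $\rho$ alone. A receiver can therefore be built before anyone knows what the change will be, a feature used for universal detection in [6].

John, Gagatsos, and Bash [5] carried this approach to infinite dimensions, and hence to optical modes. Their Lemma 1 asserts that measurements depending only on $\rho$ attain $D(\sigma\|\rho)$ for every $\sigma$, along a subsequence of block lengths. It gives no rate and no uniformity in $\sigma$. It therefore leaves open how long a block must be to guarantee a given $\epsilon$ in (1), and whether any length suffices.

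The known estimates depend on the dimension $d$. A loss of at most $(d-1)\log(n+1)$ nats per block is stated in [4, Eq. (11)] and quoted in [3, Eq. (15)] and [5, Theorem 3]. Its proof underestimates the dimensions of the irreducible representations of $U(d)$. Hayashi's later work [7, Eq. (22)] has the valid bound $\binom d2\log(n+1)$, with refinements for $n$ comparable to $d^2$. These bounds concern one particular measurement and do not limit the others.

This paper gives matching upper and lower bounds for every faithful infinite-dimensional $\rho$. Roughly speaking, guaranteeing (1) for all changes of at least a fixed size takes a block length
$$n\approx\frac{(\operatorname{Tr}\rho^{\epsilon})^2+\log(1/\epsilon)}{\epsilon}.$$
For one thermal mode this has order $\epsilon^{-3}$. If the eigenvalues of $\rho$ decay like $j^{-2}$, no block length gives $\epsilon<1/2$.

Several earlier ideas enter the proofs. The upper bound builds on pinching [8], Hayashi's use of Schur–Weyl duality [4], and Keyl's measurement [9]. We compute moments of the latter by shifting the highest weight, as O'Donnell and Wright do [10]. The lower bound uses a gap between Holevo and accessible information, known for one copy of a random pure state from [11]. Holevo information also underlies the $d^2$ lower bound for tomography in [12].

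Section II sets up the problem and Section III states the results. Section IV describes the measurement. Sections V and VI prove achievability and optimality, and Section VII concludes. Three auxiliary lemmas are proved in the Appendix.

## II. Change-Point Detection Problem

Logarithms are natural. We write $H$ for Shannon entropy, $h$ for binary entropy, and $S$ for von Neumann entropy. As in [3], [5], POVMs have countably many outcomes.

Except in Theorem 4, $\mathcal H$ is separable and infinite-dimensional, and $\rho$ is faithful:
$$\rho=\sum_{j\ge1}e^{-E_j}|j\rangle\langle j|,\qquad 0<E_1\le E_2\le\cdots.$$
We call $|j\rangle$ the $j$-th level. For $0<\alpha\le1$, put
$$Z(\alpha)=\operatorname{Tr}\rho^\alpha\in[1,\infty],\qquad \alpha_0=\inf\{\alpha>0:Z(\alpha)<\infty\}.$$

A source emits copies of $\rho$ until an unknown time, and copies of $\sigma$ afterwards. The receiver applies a fixed POVM $M$ on $\mathcal H^{\otimes n}$ to successive blocks. Let $D^M$ denote the relative entropy between outcome distributions. When $D(\sigma\|\rho)<\infty$, the loss per block is
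$$L_n(M,\sigma)=nD(\sigma\|\rho)-D^M(\sigma^{\otimes n}\|\rho^{\otimes n})\ge0 .$$

Let $\bar\tau^\star$ be the least mean delay, in the worst case over change times and past outcomes, among stopping rules with mean false-alarm time at least $\bar T_{\rm FA}$. For i.i.d. classical data with divergence $I\in(0,\infty)$, Lorden's theorem gives $\bar\tau^\star\sim\log\bar T_{\rm FA}/I$, attained by CUSUM. Applied to the block outcomes, with $D^M>0$, it yields
$$\bar\tau^\star\sim\frac{\log\bar T_{\rm FA}}{D(\sigma\|\rho)-L_n(M,\sigma)/n}\qquad(\bar T_{\rm FA}\to\infty).$$
Here changes at block boundaries give the lower bound, and a change inside a block adds at most $n$ to the delay of CUSUM.

Fix a minimum size $c>0$ for the changes of interest. The best $\epsilon$ that can be guaranteed in (1) is then
$$\epsilon_n=\inf_M\ \sup_{\sigma:\ c\le D(\sigma\|\rho)<\infty}\ \frac{L_n(M,\sigma)}{nD(\sigma\|\rho)} .$$
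The stopping rule may depend on $\sigma$, but $M$ may not. Adaptive procedures within a block are POVMs and are covered. Receivers that change their measurement between blocks are outside this model.

## III. Results

The first two theorems are our main result.

**Theorem 1 (Achievability).** *Let $\rho$ be faithful and infinite-dimensional, $c>0$, and $0<\delta<1$. There is $A=A(\rho,c,\delta)<\infty$ such that, for all $n\ge1$ and $0<\alpha\le1$,*
$$\epsilon_n\le(1+\delta)\alpha+A\,\frac{Z(\alpha)^2+\log n}{n}.$$

The proof splits $\mathcal H$ into about $Z(\alpha)$ low levels and the remaining high levels. The low levels cost a bounded number of nats per pair. The high levels cost about a fraction $\alpha$ of the relative entropy they carry.

**Theorem 2 (Optimality).** *Under the same assumptions, there is $a=a(\rho,c,\delta)>0$ such that, for all $n\ge1$ and $0<\alpha\le1$,*
$$\epsilon_n\ge\min\Big\{(1-\delta)\alpha,\ a\,\frac{Z(\alpha)^2+\log n}{n}\Big\}.$$

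The difficult post-change states contain a small random component. It is spread over more dimensions than one block can resolve.

Together, the theorems show that $\epsilon_n$ has the same order as $\inf\{\alpha:Z(\alpha)^2+\log n\le n\alpha\}$. Since $\delta$ is arbitrary, they also give some exact constants.

**Corollary 1.** *Fix $c>0$.*

1. *For every faithful infinite-dimensional $\rho$, we have $\epsilon_n\ge\alpha_0$ for all $n$, and $\epsilon_n\to\alpha_0$.*
2. *For a faithful Gaussian state of $m$ modes, $\epsilon_n=\Theta(n^{-1/(2m+1)})$.*
3. *For the thermal state at inverse temperature $\beta$ of a bosonic field with mode frequencies $1,2,3,\dots$, we have $\epsilon_n\sim\pi^2/(3\beta\log n)$.*

*Proof.* For part 1, use $\alpha<\alpha_0$ in Theorem 2 and $\alpha>\alpha_0$ in Theorem 1, together with $0\le\epsilon_n\le1$.

In part 2, $\rho$ is unitarily equivalent to a product of thermal states. Thus
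$$Z(\alpha)=\prod_{i=1}^m\frac{(1-e^{-\beta_i})^\alpha}{1-e^{-\alpha\beta_i}}=\Theta(\alpha^{-m}),$$
and we take $\alpha=n^{-1/(2m+1)}$.

In part 3, the infinite product with $\beta_i=\beta i$ gives $\log Z(\alpha)\sim\pi^2/(6\beta\alpha)$. For $\alpha=\kappa/\log n$ we get $Z(\alpha)^2=n^{\pi^2/(3\beta\kappa)+o(1)}$. Let $\kappa$ approach $\pi^2/(3\beta)$ from either side, and let $\delta\to0$. ∎

The convergence in [5] is pointwise in $\sigma$ and along a subsequence. Neither relaxation permits a faster rate for Gaussian $\rho$.

**Theorem 3.** *Let $\rho$ be faithful and infinite-dimensional. Let $\alpha_n\in(0,1]$, $n\ge1$, satisfy $n\alpha_n\le Z(\alpha_n)^2$ and $n\alpha_n\to\infty$, and let $\gamma_n\to0$. Suppose POVMs $M^n$ on $\mathcal H^{\otimes n}$ are given for infinitely many $n$. Then there is a single state $\sigma$ with $D(\sigma\|\rho)<\infty$ such that*
$$L_n(M^n,\sigma)/n\ge\gamma_n\alpha_n$$
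*for infinitely many of these $n$.*

For faithful $m$-mode Gaussian $\rho$, one can take $\alpha_n$ proportional to $n^{-1/(2m+1)}$. If $\alpha_0>0$, one can take $\alpha_n$ constant, so pointwise convergence can be arbitrarily slow.

Finally, the same methods correct the finite-dimensional bound.

**Theorem 4.** *For every full-rank $\rho$ on $\mathbb C^d$, $d\ge2$, and every $n\ge1$,*
$$\min\Big\{n,\Big\lfloor\frac{d-1}{16}\Big\rfloor^2\Big\}\log2\ \le\ \inf_M\sup_\sigma L_n(M,\sigma)\ \le\ \binom d2+(d-1)\log\Big(2+\frac{18n}{d}\Big).$$

Take $d=2^{13}+1$ and $n=2^{18}$. The left side is $32(d-1)\log2$, whereas $(d-1)\log(n+1)<19(d-1)\log 2$. So no measurement satisfies the bound quoted in [3], [5]. This does not affect their limit statements, which need only a loss of $o(n)$ at fixed $d$. Our upper bound lowers the coefficient of $\log n$ in [7] from $\binom d2$ to $d-1$.

## IV. The Block Measurement for QUSUM

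We use standard facts about tableaux and Schur functions $s_\lambda$ [13], [14]. For a separable Hilbert space $\mathcal K$, Schur–Weyl duality gives
$$\mathcal K^{\otimes k}=\bigoplus_{\lambda\vdash k}V_\lambda(\mathcal K)\otimes\mathbb C^{f^\lambda},\qquad \theta^{\otimes k}=\bigoplus_\lambda\pi_\lambda(\theta)\otimes I .$$
The nonzero $V_\lambda(\mathcal K)$ are inequivalent irreducible representations of the unitary group. Each has an orthonormal basis of weight vectors $|T\rangle$ indexed by semistandard tableaux of shape $\lambda$. In infinite dimensions these spaces are closures of increasing unions of the finite-dimensional ones.

For a state $\theta$, define the state $\tau_k(\theta)=\bigoplus_\lambda f^\lambda\pi_\lambda(\theta)$. Then
$$kS(\theta)=S(\tau_k(\theta))+\mathbb E\log f^\lambda .\tag{2}$$

Fix $d\ge1$. Let $\mathcal H_0$ be the span of the first $d$ levels, and let $\mathcal H_1=\mathcal H_0^\perp$. Under $U(\mathcal H_0)\times U(\mathcal H_1)$, the space $V_\lambda(\mathcal H)$ splits into orthogonal copies of $V_\mu(\mathcal H_0)\otimes V_\nu(\mathcal H_1)$. There is one copy for each Littlewood–Richardson (LR) tableau of shape $\lambda/\mu$ and content $\nu$, where $\mu$ has at most $d$ rows.

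The *code* of such a tableau is the array $J$ whose entry $J_{ij}$ counts the letters $j$ in row $i$. The code determines $\nu$ and the differences $\lambda_i-\mu_i$. A copy is therefore identified either by $(\mu,J)$ or by $(\lambda,J)$.

Let $v_\mu$ be a unit highest-weight vector of $V_\mu(\mathcal H_0)$. Keyl's POVM $\mathsf K$ has elements
$$\mathsf K_{\mu,U}=w(U)\,\dim V_\mu\;\pi_\mu(U)|v_\mu\rangle\langle v_\mu|\pi_\mu(U)^\dagger .$$
To keep outcomes discrete, we take $w$ to be a finitely supported probability on $U(d)$ that reproduces the Haar average of $\pi_\mu\otimes\overline{\pi_\mu}$ for all $|\mu|\le n$. It exists by Carathéodory's theorem.

Let $G=\sum_j\lfloor nE_j\rfloor\,|j\rangle\langle j|$. A block is measured as follows.

1. Measure $Y$, the sum of $G$ over the $n$ copies, using its spectral projections $P_y$.
2. Measure $(\mu,J)$.
3. Apply $\mathsf K$ to $V_\mu(\mathcal H_0)$, and measure $V_\nu(\mathcal H_1)$ in the basis $|T\rangle$.

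Steps 2 and 3 form a POVM $N$ with outcome $x=(J,\mu,U,T)$ and $\operatorname{Tr}N_x=f^\lambda\operatorname{Tr}\mathsf K_{\mu,U}$. The complete POVM is $M_{y,x}=P_yN_xP_y$. It depends only on $\rho$, $n$, and $d$.

## V. Proof of Achievability (Theorem 1)

We repeatedly use the Gibbs inequality
$$H(X)\le\mathbb E\,g(X)+\log\sum_xe^{-g(x)}.$$
We also use the fact that pinching by a projective measurement raises the von Neumann entropy by at most the entropy of the outcome [15].

For a POVM $N$ whose elements have finite trace, the observational entropy of a state $\omega$ is
$$S_N(\omega)=-\sum_x\operatorname{Tr}(\omega N_x)\log\frac{\operatorname{Tr}(\omega N_x)}{\operatorname{Tr}N_x}.$$
The next two lemmas are proved in the Appendix.

**Lemma 1.** *For every state $\theta$ on $\mathcal H_0$ and every $k\le n$,*
$$S_{\mathsf K}(\tau_k(\theta))\le S(\tau_k(\theta))+\binom d2 .$$

**Lemma 2.** *The LR tableaux with $m$ boxes whose inner shape has at most $d$ rows have at most $e^{5m/2+d^2}$ distinct codes.*

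Suppose $\alpha_0<1$ and $D(\sigma\|\rho)<\infty$. Put $\bar E=\sum_jE_j\langle j|\sigma|j\rangle$. Measuring the level and applying the classical variational formula for relative entropy gives
$$(1-t)\bar E\le D(\sigma\|\rho)+\log Z(t)\qquad(\alpha_0<t<1).\tag{3}$$
Thus $S(\sigma)\le\bar E<\infty$ and $D(\sigma\|\rho)=\bar E-S(\sigma)$. Write the compressions of $\sigma$ to $\mathcal H_0$ and $\mathcal H_1$ as $(1-p)\theta_0$ and $p\theta_1$, where $\theta_0,\theta_1$ are states. Terms of weight zero are omitted.

**Lemma 3.** *In this setting, let $0<\alpha\le1$ satisfy $e^{-\alpha E_{d+1}}\le\frac12$ and $z:=\sum_{j>d}e^{-\alpha E_j}<\infty$. Then the POVM of Section IV satisfies*
$$L_n(M,\sigma)\le np\big[\alpha D(\theta_1\|\rho)+\alpha\log z+6\big]+3d^2+(z+1)^2+4+4\log n+2\log(1+\bar E).$$

*Proof.* We first bound $S_N(\sigma^{\otimes n})$, and then account for the measurement of $Y$.

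*Separating low and high levels.* Measure $(\mu,J)$ on $\tau_n(\sigma)$, and keep only $\mu$, $\nu$, and the system $V_\mu\otimes V_\nu$. The resulting state is
$$\tau'=\bigoplus_{m=0}^n\binom nm p^m(1-p)^{n-m}\ \tau_{n-m}(\theta_0)\otimes\tau_m(\theta_1).\tag{4}$$
Indeed, this operation projects $\sigma^{\otimes n}$ onto the isotypic components of $U(\mathcal H_0)\times U(\mathcal H_1)$ and traces out their multiplicity spaces. The same components arise by first specifying which tensor factors lie in $\mathcal H_1$, and then applying Schur–Weyl duality to each group of factors. Taking the partial trace in that description gives (4).

The state $\tau_n(\sigma)$ is already block diagonal in $\lambda$, so pinching it by $(\lambda,J)$ is the same as pinching it by $J$. Discarding a classical label does not increase entropy. Hence
$$S(\tau')=H(m)+\mathbb E\big[S(\tau_{n-m}(\theta_0))+S(\tau_m(\theta_1))\big]\le S(\tau_n(\sigma))+H(J).\tag{5}$$
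By (4), the code has $np$ boxes on average. Lemma 2 and the Gibbs inequality with $g=3m$ give
$$H(J)\le3np+d^2+\log\sum_{m\ge0}e^{-m/2}\le3np+d^2+1.\tag{6}$$

*The high levels.* Condition on $m$, and let $H_m$ be the entropy of $T$. Let $E(T)$ be the sum of $E_j$ over the entries of $T$. Its mean is $m[D(\theta_1\|\rho)+S(\theta_1)]$. Put $y_j=e^{-\alpha E_j}$ for $j>d$. Using $\alpha\le1$, then (2), then the Gibbs inequality with $g=\alpha E(T)-\alpha\log f^\nu$, we obtain
$$\begin{aligned}H_m-S(\tau_m(\theta_1))&\le H_m-\alpha S(\tau_m(\theta_1))\\&=H_m+\alpha\,\mathbb E\log f^\nu-\alpha mS(\theta_1)\\&\le\alpha mD(\theta_1\|\rho)+\log\sum_{\nu\vdash m}(f^\nu)^\alpha s_\nu(y).\end{aligned}$$
We have $\sum_{\nu\vdash m}f^\nu s_\nu(y)=z^m$. Since $y_j\le\frac12$, Littlewood's identity gives
$$\sum_\nu s_\nu(y)=\prod_j\frac1{1-y_j}\prod_{i<j}\frac1{1-y_iy_j}\le e^{2z+z^2}.$$
Hölder's inequality now yields
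$$H_m-S(\tau_m(\theta_1))\le\alpha m\big[D(\theta_1\|\rho)+\log z\big]+2z+z^2.\tag{7}$$

*Combining the parts.* Subadditivity of Shannon entropy and (4) give
$$S_N(\sigma^{\otimes n})\le H(J)+H(m)+\mathbb E\big[S_{\mathsf K}(\tau_{n-m}(\theta_0))+H_m\big]+\mathbb E\log f^\lambda .$$
Apply Lemma 1 and (7), followed by (5), (2), and (6). This gives $S_N(\sigma^{\otimes n})\le nS(\sigma)+R$, where
$$R=np\big[\alpha D(\theta_1\|\rho)+\alpha\log z+6\big]+3d^2+2+2z+z^2 .$$
The same bound holds for $\sigma_t=e^{itG}\sigma e^{-itG}$, because this rotation preserves $S(\sigma)$, $p$, and $D(\theta_1\|\rho)$.

*Measuring $Y$.* The outcome $X$ of steps 2 and 3 has the law obtained by applying $N$ to
$$\bar\omega=\sum_yP_y\sigma^{\otimes n}P_y=\mathbb E_t\,\sigma_t^{\otimes n},$$
where $t$ is uniform on $[0,2\pi]$. Holevo's bound gives $I(t;X)\le S(\bar\omega)-nS(\sigma)\le H(Y)$. Therefore
$$S_N(\bar\omega)=\mathbb E_tS_N(\sigma_t^{\otimes n})+I(t;X)\le nS(\sigma)+R+H(Y).$$
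Also $\operatorname{Tr}(\rho^{\otimes n}M_{y,x})\le e^{-y/n}\operatorname{Tr}N_x$, so
$$D^M(\sigma^{\otimes n}\|\rho^{\otimes n})\ge\mathbb EY/n-H(Y|X)-S_N(\bar\omega).$$
Since $\mathbb EY/n\ge n\bar E-1$, we conclude that
$$L_n(M,\sigma)\le R+2H(Y)+1.\tag{8}$$
Finally, $Y$ is a nonnegative integer with mean at most $n^2\bar E$. Thus $H(Y)\le1+\log(1+n^2\bar E)$, and the lemma follows. ∎

*Proof of Theorem 1.* If $\alpha_0=1$, the claim follows from $\epsilon_n\le1$. Assume $\alpha_0<1$. Choose $\eta\in(0,1)$ with $(1+\eta)^3/(1-\eta)\le1+\delta$, and put $K_d=-\log\sum_{j>d}e^{-E_j}$. Suppose for now that $\alpha$ and $d$ satisfy
$$e^{-\alpha E_{d+1}}\le\tfrac12,\qquad\alpha\log z+6\le\eta\alpha K_d,\qquad e^{-\eta K_d}\le\eta c.\tag{9}$$

Let $D=D(\sigma\|\rho)\in[c,\infty)$ and $D_1=D(\theta_1\|\rho)$. Data processing gives $D_1\ge K_d$. Pinching into $\mathcal H_0\oplus\mathcal H_1$ gives $pD_1\le D+h(p)$. By the Gibbs inequality,
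$$h(p)\le\eta K_dp+e^{-\eta K_d}\le\eta pD_1+\eta D.$$
Hence $pD_1\le\frac{1+\eta}{1-\eta}D$. The bracket in Lemma 3 is at most $(1+\eta)\alpha D_1$, and (3) bounds $\log(1+\bar E)$ by a constant times $D$. Dividing by $nD$, we get
$$\epsilon_n\le\frac{(1+\eta)^2}{1-\eta}\,\alpha+C\,\frac{d^2+z^2+\log n}{n},\qquad C=C(\rho,c).\tag{10}$$

Suppose $\alpha_0=0$. Take $d=\lceil BZ(\alpha)\rceil$ for a large constant $B$. We use the inequalities
$$je^{-\alpha E_j}\le Z(\alpha),\qquad K_d\ge\tfrac12E_{d+1}-\log Z(\tfrac12).$$
They give $\alpha E_{d+1}\ge\log B$ and $\alpha K_d\ge\frac12\log B-\log Z(\frac12)$. Because $Z$ is finite at every positive argument, they also give $(\log d)/K_d\to0$ as $d\to\infty$. Since $z\le d$ and $d\ge B$, one sufficiently large $B$ ensures (9) for all $\alpha\in(0,1]$. Then (10) proves the theorem.

Suppose $0<\alpha_0<1$. Fix an exponent $\alpha'$ with $\alpha_0<\alpha'<\min\{1,(1+\eta)\alpha_0\}$. At this exponent, (9) holds for a fixed large $d$. So (10) gives
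$$\epsilon_n\le(1+\delta)\alpha_0+A(1+\log n)/n.$$
This suffices, since $Z(\alpha)<\infty$ implies $\alpha\ge\alpha_0$. ∎

*Proof of the upper bound in Theorem 4.* Take $\mathcal H_0=\mathbb C^d$ and $N=\mathsf K\otimes I$. Lemma 1 and (2) give $S_N(\sigma^{\otimes n})\le nS(\sigma)+\binom d2$ for every $\sigma$.

Let $Y$ now be the vector of occupation numbers of the levels. Its pinching is the average over diagonal unitaries, and it determines the eigenvalue of $\rho^{\otimes n}$ exactly. The argument for (8) therefore gives $L_n\le\binom d2+2H(Y)$, with no rounding term.

The vector $Y$ is determined by its $d-1$ coordinates of smallest mean. These are binomial, with average variance at most $n/d$. An integer variable of variance $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$. By subadditivity and concavity, $2H(Y)\le(d-1)\log(2+18n/d)$. ∎

## VI. Proof of Optimality (Theorem 2)

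The main step is the following lemma, valid in finite or infinite dimension.

**Lemma 4.** *Let $W$ be the span of $k$ levels, and let $\sigma_0$ be a state supported on finitely many other levels. Let $1\le r\le k$ be an integer, and let $0<p\le1$. For every POVM $M$ on $n$ copies, there is a state $\theta$ on $W$ such that $\sigma=(1-p)\sigma_0+p\theta$ satisfies*
$$L_n(M,\sigma)\ge np\,\log\frac{k}{4(r+np/r)} .$$

*Proof.* Draw a Haar-random unit vector $\psi\in W\otimes\mathbb C^r$, and let $\theta$ be its marginal on $W$. Put $\Omega=\mathbb E\,\sigma^{\otimes n}$. Let $\chi=S(\Omega)-\mathbb ES(\sigma^{\otimes n})$ be the Holevo information, and let $X$ be the outcome of $M$. Then
$$\begin{aligned}\mathbb E\,D(\sigma^{\otimes n}\|\rho^{\otimes n})&=\chi+D(\Omega\|\rho^{\otimes n}),\\ \mathbb E\,D^M(\sigma^{\otimes n}\|\rho^{\otimes n})&=I(\psi;X)+D^M(\Omega\|\rho^{\otimes n}).\end{aligned}$$
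All terms are finite. By data processing,
$$\mathbb E\,L_n(M,\sigma)\ge\chi-I(\psi;X).\tag{11}$$

Expand $\sigma^{\otimes n}$ as a mixture over the set $Q$ of positions that carry $\theta$. This set is independent of $\psi$, and $m=|Q|$ is binomial with parameters $(n,p)$. Different sets give orthogonal supports. Therefore
$$\chi=\mathbb E\,\chi_m,\qquad I(\psi;X)\le I(\psi;X|Q),$$
where $\chi_m$ is the Holevo information of the ensemble $\theta^{\otimes m}$.

*The measured information.* Let $g_m=\binom{kr+m-1}{m}$ be the dimension of $\operatorname{Sym}^m(W\otimes\mathbb C^r)$. Given $Q$, the outcome law is $q_\psi(x)=\langle\psi^{\otimes m}|F_x|\psi^{\otimes m}\rangle$ for some POVM $F$ on this symmetric subspace. Haar integration gives
$$\mathbb Eq_\psi(x)=\frac{\operatorname{Tr}F_x}{g_m},\qquad \mathbb Eq_\psi(x)^2\le\frac{(\operatorname{Tr}F_x)^2}{g_{2m}}.$$
By Jensen's inequality, the mutual information given this $Q$ is at most
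$$\log\sum_x\frac{\mathbb Eq_\psi(x)^2}{\mathbb Eq_\psi(x)}\le\log\frac{g_m^2}{g_{2m}}\le\log\binom{2m}m\le m\log4 .\tag{12}$$

*The Holevo information.* Let $m\ge1$, and let $P_\pi$ denote the permutation operators on $W^{\otimes m}$. Tracing the symmetric projector over $(\mathbb C^r)^{\otimes m}$ gives
$$\Omega_m:=\mathbb E\,\theta^{\otimes m}=\frac1{m!\,g_m}\sum_{\pi\in S_m}r^{\operatorname{cycles}(\pi)}P_\pi .$$
Write $\operatorname{ct}(\square)$ for the column index minus the row index of a box. On the isotypic component $\lambda$, the last sum acts as $\prod_{\square\in\lambda}(r+\operatorname{ct}(\square))$, and the sum of all transpositions acts as $\sum_{\square\in\lambda}\operatorname{ct}(\square)$ [16]. Components of positive probability have at most $r$ rows, so all factors in the product are positive.

Under $\Omega_m$,
$$\mathbb E\sum_{\square\in\lambda}\operatorname{ct}(\square)=\binom m2\mathbb E\operatorname{Tr}\theta^2=\binom m2\frac{k+r}{kr+1}\le\frac{m(m-1)}r .$$
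Since $m!\,g_m\ge(kr)^m$, concavity of the logarithm gives
$$S(\Omega_m)\ge m\log(kr)-m\log\Big(r+\frac{m-1}r\Big).$$
Also $S(\theta)\le\log r$. Hence
$$\chi_m\ge m\log\frac{k}{r+(m-1)/r}.\tag{13}$$

Let $\varphi(u)=\log\frac{k}{4(r+u/r)}$, which is convex and decreasing. Let $m'$ be binomial with parameters $(n-1,p)$. The case $m=0$ contributes zero, so (11)–(13) give
$$\mathbb E\,L_n\ge\mathbb E[m\,\varphi(m-1)]=np\,\mathbb E\varphi(m')\ge np\,\varphi(np).$$
Some $\theta$ attains at least this average. ∎

We next fit this ensemble to the spectrum of $\rho$.

**Lemma 5.** *Let $\sigma_0$ be supported on the first $k_0$ levels. Let $b>0$, $0<\eta<1$, and $0<\alpha\le1$. Choose $d_0\ge2k_0$ with $E_{d_0}\ge2b$, and put*
$$u=\max\{1,b\alpha n\},\qquad B=\max\{d_0,70\sqrt u\}.$$
*Suppose $\eta Z(\alpha)>B$. Then for every POVM $M$ there is a state $\sigma=(1-p)\sigma_0+p\theta$, with $\theta$ supported on finitely many levels above $k_0$, such that*
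$$p\le\min\{\tfrac12,b\},\qquad pD(\theta\|\rho)\le b,\qquad L_n(M,\sigma)\ge(1-\eta)b\alpha n .$$

*Proof.* If $je^{-(1-\eta)\alpha E_j}\le B$ held for all $j$, we would have
$$Z(\alpha)\le\int_0^\infty\min\{1,(B/x)^{1/(1-\eta)}\}\,dx=B/\eta .$$
So some index $d$ satisfies $d>Be^{(1-\eta)\alpha E_d}$. In particular $d>d_0$.

Let $W$ be the span of levels $k_0+1,\dots,d$, so that $k\ge d/2$. Set
$$p=\frac{b\alpha}{1+\alpha E_d},\qquad r=\lceil\sqrt u\,\rceil .$$
The first two claims follow from $p\le\min\{b,b/E_d\}$ and $D(\theta\|\rho)\le E_d$. Moreover $r\le k$ and $r+np/r\le3\sqrt u$. Since $70/24>e$, Lemma 4 gives
$$L_n\ge np\log\frac d{24\sqrt u}\ge np\,\big[1+(1-\eta)\alpha E_d\big]\ge(1-\eta)b\alpha n .\qquad∎$$

The logarithmic term comes from two levels alone. The proof is in the Appendix.

**Lemma 6.** *Let $\beta=E_{j'}-E_j>0$. For every POVM $M$ on $n$ copies, some pure state $\sigma$ with vector $(|j\rangle+e^{it}|j'\rangle)/\sqrt2$ satisfies*
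$$L_n(M,\sigma)\ge\tfrac12\log n-\log\frac{2e}{1-e^{-\beta}} .$$

*Proof of Theorem 2.* Choose $k_0$ with $E_{k_0}\ge2c+2$. Apply Lemma 5 with $\sigma_0=|k_0\rangle\langle k_0|$, $\eta=\delta/2$, and $b=E_{k_0}/\eta$. The resulting state has
$$D(\sigma\|\rho)=(1-p)E_{k_0}+pD(\theta\|\rho)-h(p)\in[c,(1+\eta)b].$$
Its relative loss is at least $\frac{1-\eta}{1+\eta}\alpha\ge(1-\delta)\alpha$. So there is $C=C(\rho,c,\delta)$ such that
$$Z(\alpha)^2\ge C\max\{1,\alpha n\}\quad\Longrightarrow\quad\epsilon_n\ge(1-\delta)\alpha .\tag{14}$$

Since $\rho$ has infinite rank, there is $\bar\alpha\in(0,1]$ with $Z(\alpha)^2\ge C$ for all $\alpha\le\bar\alpha$. Put $a_1=\bar\alpha/C$. Considering $\alpha\le\bar\alpha$ and $\alpha>\bar\alpha$ separately, we see that $\alpha n\le a_1Z(\alpha)^2$ implies the hypothesis of (14).

For arbitrary $\alpha$, the exponent $\alpha'=\min\{\alpha,a_1Z(\alpha)^2/n\}$ satisfies $\alpha'n\le a_1Z(\alpha')^2$, because $Z$ is nonincreasing. Thus
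$$\epsilon_n\ge(1-\delta)\min\{\alpha,\ a_1Z(\alpha)^2/n\}>0.\tag{15}$$

Now apply Lemma 6 to two fixed levels with $c\le E_j<E_{j'}$. Its states have relative entropy $(E_j+E_{j'})/2\ge c$. This gives $\epsilon_n\ge a_2(\log n)/n$ for large $n$, with $a_2>0$. By the positivity in (15), the bound holds for all $n$ after decreasing $a_2$. Taking $a=\frac12\min\{(1-\delta)a_1,a_2\}$ completes the proof. ∎

*Proof of Theorem 3.* Start with $\sigma_0=|1\rangle\langle1|$, $b_1=10^{-5}$, and $n_0=0$. Suppose $\sigma_{k-1}$ and $b_k\le b_1$ have been chosen. We have $Z(\alpha_n)\ge\sqrt{n\alpha_n}\to\infty$ and $70\sqrt{b_k}<\frac12$. Hence Lemma 5 applies to $\sigma_{k-1}$ for all large $n$, with $\eta=\frac12$, $b=b_k$, and $\alpha=\alpha_n$.

Choose such an $n=n_k>n_{k-1}$ in the given set, large enough that
$$\tfrac14b_kn\alpha_n-\log2\ge\gamma_nn\alpha_n .\tag{16}$$
The lemma gives $\sigma_k=(1-p_k)\sigma_{k-1}+p_k\theta_k$ with $p_k\le b_k$ and $L_n(M^n,\sigma_k)\ge\frac12b_kn\alpha_n$. Set $b_{k+1}=\min\{b_k/2,\,1/(4n_k)\}$.

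The states $\sigma_k$ converge in trace norm to a state $\sigma$. Convexity and lower semicontinuity give $D(\sigma\|\rho)\le E_1+\sum_kb_k<\infty$.

Fix $n=n_k$. Since $\sum_{j>k}p_j\le1/(2n)$, we have $\sigma\ge(1-\frac1{2n})\sigma_k$. Therefore $\sigma^{\otimes n}=\frac12\sigma_k^{\otimes n}+\frac12\omega$ for some state $\omega$. The Holevo information of two states is at most $\log2$, so
$$D(\sigma^{\otimes n}\|\rho^{\otimes n})\ge\tfrac12D(\sigma_k^{\otimes n}\|\rho^{\otimes n})+\tfrac12D(\omega\|\rho^{\otimes n})-\log2 .$$
Convexity of $D^{M^n}$ and data processing for $\omega$ now give
$$L_n(M^n,\sigma)\ge\tfrac12L_n(M^n,\sigma_k)-\log2 .$$
The claim follows from (16). ∎

*Proof of the lower bound in Theorem 4.* Let $r=\lfloor(d-1)/16\rfloor$, which we may assume is positive. Apply Lemma 4 with $\sigma_0=|1\rangle\langle1|$, $W=|1\rangle^\perp$, and $np=\min\{n,r^2\}$. Then $k\ge16r$ and $4(r+np/r)\le8r$, so $L_n\ge np\log2$. ∎

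## VII. Conclusion

For a faithful infinite-dimensional pre-change state, the function $\operatorname{Tr}\rho^\alpha$ determines how well QUSUM can do with one block measurement chosen in advance. A uniform version of Hayashi's theorem, with vanishing relative loss over $c\le D(\sigma\|\rho)<\infty$, holds exactly when this trace is finite for every $\alpha>0$. Faithful $m$-mode Gaussian states meet this condition, but efficiency $1-\epsilon$ requires blocks of length $\Theta(\epsilon^{-(2m+1)})$.

We have not determined the leading constant in the Gaussian rate. Our lower bounds also allow arbitrary post-change states, so a promise that $\sigma$ is Gaussian may permit shorter blocks.

## Appendix: Auxiliary Estimates

### A. Keyl's measurement (Lemma 1)

Let $x_1\ge\dots\ge x_d$ be the eigenvalues of $\theta$. Fix $\mu$ with $s_\mu(x)>0$, and set $\mu_{d+1}=0$. For $l$ with $\mu_l>0$, let $\varphi_l(U)$ be the leading $l\times l$ minor of $U^\dagger\theta U$, divided by $x_1\cdots x_l$. The highest-weight formula is
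$$\langle v_\mu|\pi_\mu(U^\dagger\theta U)|v_\mu\rangle=x^\mu\phi_\mu(U),\qquad\phi_\mu=\prod_l\varphi_l^{\,\mu_l-\mu_{l+1}}.$$
Given $\mu$, the outcome $U$ has probability proportional to $w(U)\phi_\mu(U)$. By Schur's lemma,
$$\sum_Uw(U)\phi_\mu(U)=\frac{s_\mu(x)}{x^\mu\dim V_\mu}.$$

Suppose $\mu_l>\mu_{l+1}$. Let $\mu^-$ be obtained by removing one box from each of the first $l$ rows. In a semistandard tableau of shape $\mu^-$, insert the letter $i$ at the start of row $i$ for every $i\le l$. This is an injection into the semistandard tableaux of shape $\mu$, so $x_1\cdots x_l\,s_{\mu^-}(x)\le s_\mu(x)$.

Together with Weyl's dimension formula, this gives
$$\mathbb E[\varphi_l^{-1}\mid\mu]\le\frac{\sum_U w\,\phi_{\mu^-}}{\sum_U w\,\phi_\mu}\le\frac{\dim V_\mu}{\dim V_{\mu^-}}=\prod_{i\le l<j\le d}\Big(1+\frac1{\mu_i-\mu_j+j-i-1}\Big).$$
By Jensen's inequality,
$$\mathbb E[-\log\varphi_l\mid\mu]\le\sum_{i\le l<j\le d}\frac1{\mu_i-\mu_j}.$$
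Multiply by $\mu_l-\mu_{l+1}$ and sum over these $l$. Each pair $i<j$ contributes at most one, so $\mathbb E[-\log\phi_\mu\mid\mu]\le\binom d2$.

Finally, $f^\mu x^\mu$ is the largest eigenvalue in block $\mu$ of $\tau_k(\theta)$. Hence
$$S_{\mathsf K}(\tau_k(\theta))=\mathbb E[-\log(f^\mu x^\mu)]+\mathbb E[-\log\phi_\mu]\le S(\tau_k(\theta))+\binom d2 .\qquad∎$$

### B. Counting codes (Lemma 2)

Entries in row $i$ of an LR tableau are at most $i$. The first $d$ rows of the code therefore consist of $d(d+1)/2$ nonnegative integers with sum at most $m$. There are at most $2^{m+d(d+1)/2}$ possibilities. Fix one, and let the partition $\xi$ be its content.

The remaining rows form a semistandard tableau of an ordinary shape $\kappa$, with $|\kappa|=m-|\xi|$. There are at most $2^m$ choices for $\kappa$, and at most $2^m$ for the total content $\nu$.

The lattice-word condition on these rows depends on the upper rows only through $\xi$. Replace the upper rows by the tableau of shape $\xi$ whose $i$-th row contains only the letter $i$, placed strictly to the north-east. The result is an LR tableau of a disconnected skew shape with Schur function $s_\xi s_\kappa$. So the number of possible lower parts is at most the LR coefficient $c^\nu_{\xi\kappa}$.

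Restriction and induction for symmetric groups give
$$c^\nu_{\xi\kappa}f^\xi f^\kappa\le f^\nu,\qquad c^\nu_{\xi\kappa}f^\nu\le\binom m{|\xi|}f^\xi f^\kappa .$$
Multiplying yields the known bound $c^\nu_{\xi\kappa}\le2^{m/2}$ (see [17]). The number of codes is thus at most $2^{7m/2+d(d+1)/2}\le e^{5m/2+d^2}$. ∎

### C. An unknown phase (Lemma 6)

Let $t$ be uniform on $[0,2\pi]$. The $n$-copy vector is $\sum_{k=0}^n\sqrt{b_k}\,e^{ikt}e_k$, where $b_k=2^{-n}\binom nk\le n^{-1/2}$. The $e_k$ are orthonormal eigenvectors of $\rho^{\otimes n}$ with eigenvalues $e^{-nE_j-\beta k}$.

Compress $M$ to their span, and split its elements into nonzero rank-one operators $|v\rangle\langle v|$. Compression preserves the probabilities under $\sigma^{\otimes n}$ and can only lower those under $\rho^{\otimes n}$. By the log-sum inequality,
$$D^M(\sigma^{\otimes n}\|\rho^{\otimes n})\le\sum_vq_t(v)\log\frac{q_t(v)}{\langle v|\rho^{\otimes n}|v\rangle},\qquad q_t(v)=\langle v|\sigma^{\otimes n}|v\rangle .$$

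Fix $v$, with coordinates $v_k$. Put
$$\bar q=\sum_kb_k|v_k|^2,\qquad w_k=\frac{b_k|v_k|^2}{\bar q},\qquad\Lambda=\log\sum_kw_ke^{-\beta k}.$$
Then $\langle v|\rho^{\otimes n}|v\rangle\ge\bar q\,\sqrt n\,e^{\Lambda-nE_j}$.

The function $F(t)=q_t(v)/\bar q$ is the squared modulus of a trigonometric polynomial whose coefficients have squared moduli $w_k$. Hirschman's inequality, obtained by differentiating the Hausdorff–Young inequality at exponent 2 [18], gives $\mathbb E_t[F\log F]\le H(w)$. Therefore
$$\mathbb E_tD^M\le nE_j-\tfrac12\log n+\sum_v\bar q\,\big[H(w)-\Lambda\big].\tag{17}$$

Let $u_k=-\beta k-\Lambda$, so that $\sum_kw_ke^{u_k}=1$. These numbers have spacing $\beta$. The Gibbs inequality gives
$$H(w)\le\sum_kw_k|u_k|+\log\frac2{1-e^{-\beta}}.$$
Since $-\Lambda=\sum_kw_k(\beta k+u_k)$ and $u+|u|\le e^u$, it follows that
$$H(w)-\Lambda\le\beta\sum_kkw_k+\log\frac{2e}{1-e^{-\beta}} .$$

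Finally, $\sum_v\bar q\,w_k=b_k$, and $\sum_kkb_k=n/2$. Substitute into (17) and use $nD(\sigma\|\rho)=nE_j+\beta n/2$. The average of $L_n(M,\sigma)$ over $t$ satisfies the stated bound, so some $t$ does too. ∎
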